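# Counterfactuals Without Dynamic Programming in Logit Models with Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Euler equations allow a dynamic discrete choice model to be estimated without solving it and without specifying the process of its exogenous states. This paper shows that several counterfactual questions can be answered on the same terms. We study single-agent logit models with bounded payoffs in which the last choice is the only endogenous state. Choice probabilities, and mean outcomes at every horizon, are bounded analytic functions of a payoff policy on a complex region whose height depends only on a bound on switching costs. For policies that leave switching costs unchanged, we find the best possible height for choice probabilities. In the entry-exit model, the entry probability as a function of a permanent change in the entry cost is *exactly* a static random-intercept logit, for every discount factor and every exogenous process, observed or not. This gives closed-form bounds on the counterfactual entry probability. With a known discount factor and nonnegative sunk costs, valid bounds can be estimated from the choices of matched pairs of firms. With randomized policy variation, outcomes outside the experimental range can be estimated at a polynomial rate that does not depend on the state space. For the entry probability, the exponent of this rate is minimax optimal.

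**Keywords:** Dynamic discrete choice; Euler equations; Counterfactuals; Mixed logit; Curse of dimensionality.

**JEL codes:** C14, C25, C61.

## 1 Introduction

The Euler equations of Hansen and Singleton (1982), and their discrete choice counterparts in Hotz and Miller (1993), Arcidiacono and Miller (2011) and Aguirregabiria and Magesan (2013), remove the dynamic programming (DP) problem from structural estimation. They can even be used when market-level state variables are unobserved (Kalouptsidi, Scott and Souza-Rodrigues, 2021). These advantages are usually lost at the counterfactual stage, where the researcher lists the state variables, estimates their transition law and solves the model.

Aguirregabiria and Magesan (2023) reduce the cost of the last step. For *multi-armed bandit models*, in which the last choice is the only endogenous state, they solve the DP problem by iterating on the Euler equation, and they apply this method to an increase in the cost of market entry. Their method still requires all exogenous states to be observed and their transitions to be estimated. Random grids (Rust, 1997) also require a full model, and their guarantees cover a narrow class of transitions (Bray, 2022).

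This paper asks how much of that model a counterfactual needs. We study *response curves*, which give a choice probability or a mean outcome as a function of a permanent policy parameter $\theta$. With logit shocks and bounded payoffs, these curves belong to small classes of functions that do not depend on the state space or the discount factor. There are two structural results.

The first covers any number of alternatives and any payoff policy under which the round-trip switching cost stays below a constant $c$. Response curves extend to bounded holomorphic functions on a region whose height depends only on $c$, uniformly in the date of the outcome. If the policy leaves switching costs unchanged, choice probabilities extend to $|\operatorname{Im}\theta|<2\arcsin(e^{-c/2})$, and this constant cannot be improved.

The second is an exact representation. If $\theta$ is a permanent reduction in the entry cost, the entry probability of a forward-looking firm is
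$$P(\theta)=\int\frac{e^{\xi+\theta}}{1+e^{\xi+\theta}}\,\mu(d\xi)$$
for a distribution $\mu$ that does not depend on $\theta$. Option values, discounting and serially correlated unobservables all act as one policy-invariant random intercept. Conversely, every such curve is generated by some population of firms. Similar representations hold for monotone profit subsidies in the entry-exit model, and for subsidies to terminal actions in logit models with arbitrary endogenous states.

These results have three uses.

1. They give closed-form bounds on the effect of a finite change in the entry cost, based on two moments of factual behavior.
2. They show that two entry models that agree at $n$ entry costs in a bounded range differ at any other given cost by an amount exponentially small in $n$.
3. They give an estimator that extrapolates a randomized policy experiment beyond its support, without data on the exogenous states.

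Bunting (2022) uses real analyticity of dynamic logit probabilities in covariates to identify permanent heterogeneity. Our analyticity is in the policy, with explicit uniform constants and no smoothness of transitions. McFadden and Train (2000) approximate random utility models by mixed logits with an unrestricted scale. Our representation is exact and has a known slope, and that slope is the source of its restrictions. Kasahara and Shimotsu (2009) and Hu and Shum (2012) recover the process of unobserved states under rank conditions, whereas we never recover it. Ichimura and Taber (2000) estimate policy effects directly when the data contain equivalent variation, and Lai and Wager (2026) estimate infinitesimal policy effects with unobserved states. We consider finite changes outside the support of the data. Dobronyi, Gu and Kim (2021) use moment problems for logit models in which the mixture over fixed effects is assumed. Here the mixture is derived from optimal behavior.

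The methods have precedents in other fields. Complex versions of the contraction theorem of Birkhoff (1957) appear in Han, Marcus and Peres (2009) and Rugh (2010). The constant $2\arcsin(e^{-c/2})$ is the edge of the zeros of the one-dimensional Ising model (Lee and Yang, 1952), which corresponds to a deterministic, undiscounted binary model. Barvinok (2016) turns zero-free regions into series approximations. Bounds from Stieltjes representations are classical in moment theory (Krein and Nudelman, 1977) and in the study of composites (Bergman, 1978; Milton, 1981). The extrapolation step follows Demanet and Townsend (2019) and Trefethen (2020). To our knowledge, it has not been shown before that the nonlinear Euler equation of an agent facing uncertainty has this structure.

Section 2 describes the model. Section 3 states the results, Section 4 works through an example, and Section 5 concludes. Appendix A contains the proofs.

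## 2 Model

### 2.1 Framework

In each period an agent chooses $a_t\in\mathcal A=\{0,\dots,J\}$ to maximize the expected discounted sum of the payoffs
$$r(a_t,a_{t-1},z_t)+\varepsilon_t(a_t).$$
The discount factor is $\beta\in[0,1)$, and $r$ is bounded and measurable. The exogenous state $z_t$ follows a Markov kernel $F$ on an arbitrary measurable space. The shocks $\varepsilon_t(a)$ are i.i.d. type I extreme value with unit scale, independent of the exogenous process. We write $y$ for the previous choice and $(Ff)(z)=\int f(z')F(dz'|z)$.

The researcher need not observe $z_t$. It may contain calendar time, past histories, persistent private shocks and news about the future. None of our constants depends on the bound on $r$.

For a real vector $w$, let $\operatorname{osc}w=\max_a w_a-\min_a w_a$.

**DEFINITION.** *The round-trip switching cost is $\sup_{y,y',z}\operatorname{osc}\,[r(\cdot,y,z)-r(\cdot,y',z)]$.* ■

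The *entry-exit model* is the case $J=1$. Its *sunk cost* is
$$r(1,1,z)-r(0,1,z)-r(1,0,z)+r(0,0,z),$$
the sum of the entry and exit costs. The round-trip switching cost is the supremum of its absolute value.

### 2.2 Euler equation representation

Let $S(w)=\ln\sum_a e^{w_a}$ be the social surplus function, and let $\Lambda(x)=e^x/(1+e^x)$. Let $u(a,z)$ be the discounted continuation value of choosing $a$ minus that of choosing $0$. The conditional choice probability (CCP) $P(a|y,z)$ is proportional to $\exp\{r(a,y,z)+u(a,z)\}$. Differencing the Bellman equation gives the Euler equation
$$u(a,z)=\beta F\big[V(a,\cdot)-V(0,\cdot)\big](z),\qquad V(y,z)\equiv S\big(r(\cdot,y,z)+u(\cdot,z)\big).\tag{1}$$
Up to a change of variables, the right-hand side is the operator of Aguirregabiria and Magesan (2023). Its iterates from $u=0$ are differences of value function iterates, so they converge uniformly to $u$.

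### 2.3 Counterfactual experiments

A *policy* replaces $r$, permanently and from date $0$, by
$$r_\theta=r+\theta g,\qquad 0\le g(a,y,z)\le1.$$
Thus $\theta$ is measured in units of the logit scale, and $\theta=0$ is the factual regime. Up to an irrelevant constant, every bounded change in payoffs has this form. Two cases receive special attention.

- A *flow policy* has $g$ independent of $y$, so it leaves switching costs unchanged.
- The *entry subsidy* is $g=1\{a=1,y=0\}$ in the entry-exit model.

The *outcome* at date $t$ is
$$Q_t(\theta)=\mathbb E_\theta[\omega(a_t,z_t)\mid a_{-1}=y,\ z_0=z],$$
where $\omega$ is measurable with values in $[0,1]$. Examples are the probability of being active and suitably scaled output.

A *population* is a probability distribution over models and initial states that does not depend on $\theta$, with jointly measurable primitives. Its members may differ in payoffs, discount factors and exogenous processes. Population averages of CCPs refer to date $0$.

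## 3 Counterfactual response curves

### 3.1 Analytic extension

Discounting alone extends the CCPs to $|\operatorname{Im}\theta|<(1-\beta)\pi$, a region that disappears as $\beta\to1$. The Euler equation gives a region that does not.

**PROPOSITION 1.** *Suppose that the round-trip switching cost of $r_\theta$ is at most $c>0$ for all $\theta$ in an open interval $I$. Let*
$$H=\begin{cases}2\arcsin(e^{-c/2})&\text{for a flow policy, with } I=\mathbb R,\\ \arctan(e^{-c/2})&\text{for any other policy,}\end{cases}$$
*and write $D_K=\{\theta\in\mathbb C:\operatorname{Re}\theta\in I,\ |\operatorname{Im}\theta|<K\}$.*

*(a) Every log-odds ratio $\ln[P_\theta(a|y,z)/P_\theta(a'|y,z)]$ extends holomorphically to $D_H$, with imaginary part in $(-\pi,\pi)$. The CCPs extend as well, and are bounded by a constant that depends only on $c$.*

*(b) Every $Q_t$ extends holomorphically to $D_H$. For each $b<H/2$ there is a constant $B(b,c)$ such that $|Q_t(\theta)|\le B(b,c)$ for all $t$ and all $\theta\in D_H$ with $|\operatorname{Im}\theta|\le b$.*

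*(c) For flow policies, the constant $H$ in (a) is best possible. For each $K>H$ there is an entry-exit model with one exogenous state and sunk cost $c$ in which, for $g=a$, neither the entry probability nor its log-odds extends holomorphically to $D_K$.* ■

Proof: See Appendix A.2.

The constants do not depend on $J$, $\beta$, $F$ or the state space. The bounds on CCPs and outcomes pass to population averages. By Vitali's theorem, steady-state outcomes also extend to $D_{H/2}$ with the bounds in (b), whenever $Q_t$ or its time average converges for real $\theta$.

The argument tracks only imaginary parts. A complex policy spreads the imaginary parts of the choice values. The possibility of switching shrinks this spread, and expectations and discounting cannot enlarge it.

### 3.2 Static mixed logit representation

**DEFINITION.** *A function $P:\mathbb R\to(0,1)$ is a mixed logit curve with slope $s>0$ if*
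$$P(\theta)=\int\Lambda(\xi+s\theta)\,\mu(d\xi)\quad\text{for all }\theta,$$
*for some probability measure $\mu$ on $[-\infty,\infty]$.* ■

Proposition 2 is our central result.

**PROPOSITION 2.** *The following statements hold at each state and for population averages.*

*(a) Under the entry subsidy, the entry and exit probabilities are mixed logit curves with slope $1$, whatever the level of the sunk cost. The entry curves generated by all populations are exactly the mixed logit curves with slope $1$ and $\mu(\mathbb R)=1$. Moreover, every $Q_t$ extends holomorphically to $|\operatorname{Im}\theta|<\pi/2$, where*
$$|Q_t(\theta)|\le 1/\cos(\operatorname{Im}\theta).$$

*(b) In the entry-exit model with sunk costs in $[0,c]$, $c>0$, consider a flow policy with $g(1,z)\ge g(0,z)$. The probability of choosing $a=1$ is a mixed logit curve with slope*
$$s=\frac{\pi}{2\arcsin(e^{-c/2})}.$$
*No smaller slope works for all such models.*

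*(c) Consider any discounted logit model with bounded payoffs and arbitrary choice-dependent state transitions, in which some but not all alternatives end the decision problem. If $\theta$ is added to the payoffs of these terminal alternatives, the probability of choosing one of them is a mixed logit curve with slope $1$.* ■

Proof: See Appendix A.3.

Part (a) describes completely what the dynamic model implies about the response of the entry probability to the entry cost. Forward-looking and myopic populations generate the same set of curves. A researcher who fits a static logit with an unrestricted random intercept to this curve therefore has a correctly specified model. Part (c) covers technology adoption, one-time purchases, retirement and permanent exit.

### 3.3 Bounds from factual data

The first application uses no variation in the policy.

**PROPOSITION 3.** *(a) Let $P$ be a mixed logit curve with slope $s$. Put $p=P(0)$ and $\lambda=P'(0)/[s\,p(1-p)]$. Then $\lambda\in[0,1]$, and for every $\theta$,*
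$$-\ln\big(1-\lambda+\lambda e^{-s\theta}\big)\ \le\ \operatorname{logit}P(\theta)-\operatorname{logit}p\ \le\ \ln\big(1-\lambda+\lambda e^{s\theta}\big).\tag{2}$$
*For the entry probability under the entry subsidy, no tighter bounds in terms of $(p,\lambda,\theta)$ hold across all populations.*

*(b) Consider the entry subsidy, with nonnegative sunk costs and a common discount factor $\beta$. Two potential entrants share the same model and exogenous path, drawn from the population, and have independent shocks. Their factual choices $a_{1t},a_{2t}$ are observed for $t=0,\dots,T$. Let $g_{it}=a_{it}(1-a_{i,t-1})$, and define*
$$C=\tfrac12\,\mathbb E\Big[(a_{10}-a_{20})\sum_{t=0}^T\beta^t(g_{1t}-g_{2t})\Big],\qquad m=\tfrac12\,\mathbb E\big[(a_{10}-a_{20})(a_{1T}-a_{2T})\big].$$
*Then the average entry probability satisfies $C-\beta^{T+1}m\le P'(0)\le C$.* ■

Proof: See Appendix A.4.

The interval (2) has length $\ln[1+4\lambda(1-\lambda)\sinh^2(s\theta/2)]\le s^2\theta^2/4$. Its endpoints are monotone in $\lambda$. To use part (b), evaluate them at the two implied limits for $\lambda$, truncated to $[0,1]$.

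For known $\beta$, the resulting bounds are locally Lipschitz functions of $(p,C,m)$, which are means of bounded variables. With $N$ independent pairs and $T$ fixed, their sample analogs are therefore root-$N$ consistent. This calculation uses choices only. It needs no exogenous state variable and no first-step estimate of CCPs.

### 3.4 Interpolation and series solution

The next result limits the disagreement between two models that fit the same evidence.

**PROPOSITION 4.** *(a) Let $P$ and $\widetilde P$ be mixed logit curves with slope $s$ that agree at real points $\theta_1,\dots,\theta_n$, where a repeated point means that derivatives also agree. Then, for all real $\theta$,*
$$\tanh\frac{|\operatorname{logit}P(\theta)-\operatorname{logit}\widetilde P(\theta)|}{4}\ \le\ \prod_{i=1}^n\tanh\frac{s|\theta-\theta_i|}{4}.\tag{3}$$
*Some pair of mixed logit curves attains equality.*

*(b) Let $\ell$ be a log-odds ratio at a given state. Put $K=H$ for a flow policy and $K=\pi$ for the entry subsidy, and let $\zeta=\tanh(\pi\theta/(4K))$. Then, for every real $\theta$,*
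$$\ell(\theta)=\sum_{k\ge0}\ell_k\zeta^k,\qquad |\ell_k|\le4\ \text{ for }k\ge1.$$
■

Proof: See Appendix A.5.

In part (a), one curve may come from a model with a few states and the other from a model with infinitely many.

Part (b) gives a solution method when $F$ and $\beta$ are known. The coefficients $\ell_0,\dots,\ell_n$ depend only on derivatives of order at most $n$ at $\theta=0$. Differentiating (1) repeatedly gives these derivatives from $n$ linear equations that share one operator, built from $\beta$, $F$ and the factual CCPs. The truncation error is at most $4|\zeta|^{n+1}/(1-|\zeta|)$ at every state.

### 3.5 Estimation from a policy experiment

Suppose that $N$ independent agents from a population are randomly assigned permanent policies $\theta_i\in[-\delta,\delta]$. We observe $Y_i\in[0,1]$ with conditional mean $f(\theta_i)$, and we want $f(\theta)$, possibly for $|\theta|>\delta$.

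Let $I$ be symmetric about zero and contain $[-\delta,\delta]$ and $\theta$. For the entry subsidy and for flow policies, take $I=\mathbb R$. By Propositions 1 and 2, each class of curves in Table 1 is holomorphic on $D_K$ and uniformly bounded on its compact subsets.

**Table 1: Classes of response curves**

| Policy | Curve $f$ | $K$ |
|---|---|---|
| Entry subsidy | Entry probability | $\pi$ |
| Entry subsidy | Outcome at any date | $\pi/2$ |
| As in Proposition 1, for given $c$ | CCP | $H$ |
| As in Proposition 1, for given $c$ | Outcome at any date | $H/2$ |

Let $E_R$ be the interior of the ellipse with foci $\pm1$ whose semi-axes sum to $R$. For a suitable $R>1$, there is a conformal map $x:D_K\to E_R$ that is real on $I$ and sends $[-\delta,\delta]$ onto $[-1,1]$ (Appendix A.6). Define
$$\rho=\begin{cases}1&\text{if }|\theta|\le\delta,\\ |x(\theta)|+\sqrt{x(\theta)^2-1}&\text{otherwise,}\end{cases}\qquad \alpha=1-\frac{\ln\rho}{\ln R}\in(0,1].$$
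Assign policies so that $x(\theta_i)=\cos U_i$, with $U_i$ uniform on $[0,\pi]$. With Chebyshev polynomials $T_k$ and $n=\lceil\ln N/(2\ln R)\rceil$, the estimator is
$$\widehat f(\theta)=\frac1N\sum_{i=1}^NY_i\Big[1+2\sum_{k=1}^n\cos(kU_i)\,T_k(x(\theta))\Big].\tag{4}$$

**PROPOSITION 5.** *(a) For fixed $\theta$ and $\delta$, the root mean squared error of (4) is at most $N^{-\alpha/2+o(1)}$, uniformly over each class in Table 1.*

*(b) For the entry probability under the entry subsidy and $|\theta|>\delta$, every estimator based on any design in $[-\delta,\delta]$ has worst-case root mean squared error at least a positive constant times $N^{-\alpha/2}$.* ■

Proof: See Appendix A.6.

Inside the experimental range $\alpha=1$, and the rate is nearly parametric. Outside it, the rate remains polynomial. The lower bound uses only myopic firms. Thus, for the entry probability, forward-looking behavior and unobserved states cost nothing in the minimax exponent.

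## 4 Numerical example

Aguirregabiria and Magesan (2023) set $\beta=0.95$ and raise the intercept of the entry cost from $1$ to $2.5$. For this change, $|\zeta|=\tanh(0.375)\approx0.358$. By Proposition 4(b), eight linear equations give every counterfactual log-odds ratio to within $7\times10^{-4}$. This guarantee holds for any exogenous process, discount factor and initial entry cost.

To illustrate the bounds (2), fix all the exogenous variables in their design at zero. An active firm then earns zero flow profit. With entry cost $c$, equation (1) becomes
$$u=0.95\,[\ln(1+e^u)-\ln(1+e^{u-c})].$$
At $c=1$, we have $p\approx0.370$ and $\lambda\approx0.542$.

**Table 2: Counterfactual entry probability**

| New entry cost | Lower bound | Exact | Upper bound | Static logit without mixing |
|---|---|---|---|---|
| 1.5 | 0.303 | 0.309 | 0.316 | 0.263 |
| 2.0 | 0.233 | 0.252 | 0.278 | 0.178 |
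| 2.5 | 0.169 | 0.201 | 0.254 | 0.116 |

The bounds hold for every population with these values of $p$ and $\lambda$. The last column is $\Lambda(\operatorname{logit}p+\theta)$, and it lies outside the bounds in each case.

## 5 Conclusion

In logit models with switching costs, a complicated exogenous process cannot produce an arbitrarily complicated response to a payoff policy. Response curves are analytic on a region determined by switching costs. The response of the entry probability to the entry cost is a static mixed logit. This allows counterfactuals to be bounded or extrapolated without specifying the DP problem.

The results have limits. They rely on logit shocks and on knowing the size of the policy in logit units. They do not cover strategic interaction, equilibrium prices or changes in transition laws. The bounds from factual data concern choice probabilities at the date of the reform, while the estimates of long-run outcomes need policy variation. Finally, the regions in Proposition 1 are narrow when switching costs are large, and part (c) shows that this is unavoidable.

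## A Appendix – Proofs of Propositions

### A.1 Three lemmas

Let $w\in\mathbb C^{J+1}$ satisfy $\operatorname{osc}\operatorname{Im}w\le\gamma<\pi$. The numbers $e^{w_a}$ lie in a convex sector of angle $\gamma$. Their sum lies in the same sector, and projection on the bisector gives $|\sum_a e^{w_a}|\ge\cos(\gamma/2)\sum_a|e^{w_a}|$. Hence $S$ extends holomorphically to the convex set $\{\operatorname{osc}\operatorname{Im}w<\pi\}$. The extension commutes with adding a constant to all coordinates, and
$$\min_a\operatorname{Im}w_a\le\operatorname{Im}S(w)\le\max_a\operatorname{Im}w_a,\qquad \sum_a\Big|\frac{\partial S}{\partial w_a}\Big|\le\frac1{\cos(\gamma/2)}.\tag{5}$$

Put $\tau=\tanh(c/4)$, and for $0\le\gamma<\pi$ define
$$d(\gamma)=2\arctan\big(\tau\tan(\gamma/2)\big),\qquad\text{so that}\quad d'(\gamma)=\frac{\sinh(c/2)}{\cosh(c/2)+\cos\gamma}.$$
The function $d$ is increasing and convex, with $d(0)=0$ and $d'<1$ on $[0,\pi/2]$.

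**LEMMA 1.** *Let $p,q$ be real vectors with $\operatorname{osc}(p-q)\le c$, and let $\operatorname{osc}\operatorname{Im}w\le\gamma<\pi$. Then $|\operatorname{Im}S(p+w)-\operatorname{Im}S(q+w)|\le d(\gamma)$.*

*Proof.* The case $\gamma=0$ is immediate. Otherwise, after adding constants, assume $|\operatorname{Im}w_a|\le\gamma/2$ and $|p_a-q_a|\le c/2$. Write
$$e^{q_a+w_a}=X_ae^{i\gamma/2}+Y_ae^{-i\gamma/2},\qquad X_a,Y_a\ge0.$$
If all $X_a$ or all $Y_a$ vanish, the two imaginary parts coincide. Otherwise they equal $f(t)$ and $f(t')$, where
$$f(t)=\arctan\big(\tan(\gamma/2)\tanh(t/2)\big),\qquad t=\ln\frac{\sum X_a}{\sum Y_a},\qquad t'=\ln\frac{\sum e^{p_a-q_a}X_a}{\sum e^{p_a-q_a}Y_a}.$$
We have $|t-t'|\le c$. The derivative $f'(t)=\sin\gamma/[2(\cosh t+\cos\gamma)]$ is positive, even and decreasing in $|t|$. Therefore $|f(t)-f(t')|\le f(c/2)-f(-c/2)=d(\gamma)$. ■

Set $\sigma=(\pi-H)/2$ for a flow policy and $\sigma=\pi/4$ otherwise. In both cases $2\sigma<\pi$ and $\sigma+H<\pi$.

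**LEMMA 2.** *Under the assumptions of Proposition 1, let $\operatorname{Re}\theta\in I$, $|\operatorname{Im}\theta|\le b\le H$ and $\operatorname{osc}\operatorname{Im}w\le\sigma+H-b$. Then, for all $y$ and $z$,*
$$\operatorname{osc}_a\operatorname{Im}[r_\theta(a,y,z)+w_a]\le\sigma+H,\qquad \operatorname{osc}_y\operatorname{Im}S\big(r_\theta(\cdot,y,z)+w\big)\le\sigma.$$

*Proof.* The first inequality follows from $0\le g\le1$.

For a flow policy, apply Lemma 1 to the vector $\theta g+w$ with $\gamma=\sigma+H=(\pi+H)/2$. Since
$$\frac{\tan((\pi-H)/4)}{\tan((\pi+H)/4)}=\frac{1-\sin(H/2)}{1+\sin(H/2)}=\tau,$$
we have $d(\gamma)=\sigma$.

For other policies, $\sigma+H\le\pi/2$. With $\operatorname{Re}\theta$ in place of $\theta$, Lemma 1 bounds the oscillation in $y$ by
$$d(\sigma+H-b)\le d(\pi/4)+H-b.$$
Now move along the segment from $\operatorname{Re}\theta$ to $\theta$. On this segment the argument $v$ of $S$ has $\operatorname{osc}\operatorname{Im}v\le\pi/2$. By (5), the real parts of the derivatives $e^{v_a-S(v)}$ form a probability vector. So, for each $y$, $\operatorname{Im}S$ changes by an amount between $0$ and $\operatorname{Im}\theta$. The final oscillation is at most $d(\pi/4)+H$. By convexity,
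$$d(\pi/4)\le\tfrac12d(\pi/2)=\arctan\tau=\pi/4-H.$$
■

**LEMMA 3.** *A function $P:\mathbb R\to(0,1)$ is a mixed logit curve with slope $s$ if and only if $\ell=\operatorname{logit}P$ extends holomorphically to $|\operatorname{Im}\theta|<\pi/s$, with $0\le\operatorname{Im}\ell<\pi$ when $\operatorname{Im}\theta\ge0$. Population averages of such curves are mixed logit curves with slope $s$.*

*Proof.* We use the following part of Theorem 6.2 in Schilling, Song and Vondraček (2012). Suppose that $f\ge0$ on $(0,\infty)$, that $f(0+)$ exists and is finite, and that $f$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}\kappa\cdot\operatorname{Im}f(\kappa)\ge0$. Then
$$f(\kappa)=a_0+a_1\kappa+\int_{(0,\infty)}\frac{\kappa}{\kappa+t}\,\nu(dt)$$
for constants $a_0,a_1\ge0$ and a positive measure $\nu$.

Suppose that $\ell$ has the stated extension. The map $\kappa=e^{s\theta}$ sends the strip onto the cut plane. The function $f(\kappa)=\Lambda(\ell(\theta))$ satisfies the sign condition, because $\operatorname{Im}\Lambda(x+i\gamma)$ has the sign of $\gamma$ for $|\gamma|<\pi$. In particular $f$ is nondecreasing on $(0,\infty)$, so $f(0+)$ exists. Since $f\le1$ there, $a_1=0$ and $a_0+\nu((0,\infty))\le1$. Let $\mu$ consist of the image of $\nu$ under $\xi=-\ln t$, a mass $a_0$ at $+\infty$, and the remaining mass at $-\infty$. This gives the representation.

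Conversely, $|\Lambda(\xi+s\theta)|\le1/\cos(s\operatorname{Im}\theta/2)$, so a mixed logit curve extends to the strip. Unless it is constant, $\operatorname{Im}P$ has the strict sign of $\operatorname{Im}\theta$. The principal logarithm of $P/(1-P)$ is then the required extension.

Finally, an average of these extensions of $P$ is holomorphic and satisfies the sign condition, so the cited theorem applies to it too. ■

### A.2 Proof of Proposition 1

**(a)** For $\theta\in D_H$, iterate (1) from $u_0=0$. Suppose that $\operatorname{osc}_a\operatorname{Im}u_n(a,z)\le\sigma$ for all $z$. Lemma 2 shows that the next iterate is well defined. It satisfies the same bound, because averaging and multiplying by $\beta$ do not increase the oscillation.

By (5) and induction, each $u_n$ is bounded uniformly in $z$ on compact subsets of $D_H$. Integration against $F$ therefore preserves holomorphy.

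Since $u_n(0,z)=0$, we have $|\operatorname{Im}u_n|\le\sigma$. At real $\theta$ the iterates converge uniformly in $z$. The Borel–Carathéodory inequality then bounds them on compact subsets of $D_H$, uniformly in $n$ and $z$. By Vitali's theorem they converge to a holomorphic function $u$. It has $\operatorname{osc}\operatorname{Im}u\le\sigma$, and it satisfies (1) by the identity theorem.

Lemma 2 bounds the imaginary parts of the log-odds ratios by $\sigma+H<\pi$ in absolute value. By (5),
$$\sum_a|P_\theta(a|y,z)|\le L\equiv1/\cos\big((\sigma+H)/2\big).$$

**(b)** We have $Q_t=q_t(y,z)$, where
$$q_0(y,z)=\sum_aP_\theta(a|y,z)\,\omega(a,z),\qquad q_{k+1}(y,z)=\sum_aP_\theta(a|y,z)\,Fq_k(a,\cdot)(z).$$
These formulas define holomorphic functions on $D_H$. To obtain a bound that does not grow with $t$, we first show that $q_k$ forgets $y$ geometrically.

Fix $\theta$ with $|\operatorname{Im}\theta|\le b<H/2$. Let $M=\sup_z\operatorname{osc}_y\operatorname{Im}V(y,z)$. Lemma 2 gives $M\le\sigma$. For each $z$, the numbers $\operatorname{Im}[r_\theta(a,y,z)+u(a,z)]$ lie in an interval of length at most $b+\beta M$. By (5), $M\le b+\beta M$, so $(1-\beta)M\le b$.

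Put $h=H-2b$ and $\nu=1+h/\pi$. For complex $\eta$ with $|\eta|<h$, define $w_0=\eta\omega$ and
$$W_k(y,z)=S\big(r_\theta(\cdot,y,z)+u(\cdot,z)+w_k(\cdot,z)\big)-V(y,z),\qquad w_{k+1}(a,z)=\nu\,FW_k(a,\cdot)(z).$$
We claim that $\operatorname{osc}\operatorname{Im}(u+w_k)\le\sigma+H-b$ for all $k$, so that these functions are well defined.

For $k=0$, the oscillation is at most $\sigma+h$. If the claim holds for $k$, Lemma 2 gives $\operatorname{osc}_y\operatorname{Im}(V+W_k)\le\sigma$. Up to a term that does not depend on $a$,
$$u+w_{k+1}=\nu F(V+W_k)-(\nu-\beta)FV.$$
The oscillation of its imaginary part is at most
$$\nu\sigma+(\nu-1)M+(1-\beta)M\le\sigma+2\sigma(\nu-1)+b\le\sigma+h+b=\sigma+H-b.$$
This proves the claim.

By (5), each $W_k$ is bounded and holomorphic in $\eta$. At $\eta=0$ it vanishes, and its derivative is $\nu^kq_k$ by the chain rule. The function $G(\eta)=W_k(y,z)-W_k(y',z)$ satisfies $|\operatorname{Im}G|\le2\sigma<\pi$. Hence $\tanh(G/4)$ takes values in the unit disc, and the Schwarz lemma gives
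$$|q_k(y,z)-q_k(y',z)|\le4\nu^{-k}/h.$$

Since the CCPs sum to one,
$$q_{k+1}(y,z)=Fq_k(0,\cdot)(z)+\sum_aP_\theta(a|y,z)\,F[q_k(a,\cdot)-q_k(0,\cdot)](z).$$
Thus $\sup|q_{k+1}|\le\sup|q_k|+4L\nu^{-k}/h$, and $\sup|q_0|\le L$. Summing over $k$ proves the result with
$$B(b,c)=L\,[1+4(\pi+h)/h^2].$$

**(c)** Take $r(a,y)=-(c/2)1\{a\ne y\}$ and $g=a$. The entry log-odds is $w(\theta)-c/2$, where $w=\theta+u(1)$ solves
$$w=\theta+\beta\phi(w),\qquad \phi(w)=\ln\frac{e^{-c/2}+e^w}{1+e^{w-c/2}}.$$
On the real line $\phi'<1$, so
$$w(x-\beta\phi(x))=x\quad\text{for real }x.\tag{6}$$
The function $\phi$ is holomorphic on $|\operatorname{Im}x|<\pi$, and $\phi(i\gamma)=i\,d(\gamma)$.

At $\gamma^*=(\pi+H)/2$ we have $d'(\gamma^*)=1$ and $\gamma^*-d(\gamma^*)=H$. For $\beta>\tau$, the function $\gamma-\beta d(\gamma)$ increases up to a critical point $\gamma_\beta<\pi$. As $\beta\to1$, $\gamma_\beta\to\gamma^*$ and the critical value tends to $H$. Choose $\beta<1$ so that this value is below $K$.

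If $w$ extended to $D_K$, identity (6) would continue analytically along the segment from $0$ to $i\gamma_\beta$. Differentiating it at $i\gamma_\beta$ would give $0=1$. The same argument applies to the identity $P(x-\beta\phi(x))=\Lambda(x-c/2)$, because $\Lambda'$ has no zeros. ■

### A.3 Proof of Proposition 2

By Lemma 3, it suffices to prove the representations state by state. The lower half of each strip is handled by complex conjugation.

**(a)** Let $\operatorname{Im}\theta=b\in[0,\pi)$, and write $u(z)=u(1,z)$. Suppose that an iterate of (1) has $\operatorname{Im}u\in[-b,0]$. The two arguments of $S$ have imaginary parts $(0,\operatorname{Im}u)$ when $y=1$, and $(0,b+\operatorname{Im}u)$ when $y=0$. By (5),
$$\operatorname{Im}V(1,z)\in[\operatorname{Im}u(z),0],\qquad \operatorname{Im}V(0,z)\in[0,b+\operatorname{Im}u(z)].$$
Their difference lies in $[-b,0]$, so the next iterate has imaginary part in $[-\beta b,0]$. The Vitali argument in A.2(a) now extends $u$ to $|\operatorname{Im}\theta|<\pi$, with
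$$-\beta b\le\operatorname{Im}u\le0.\tag{7}$$
The log-odds of entry and exit have imaginary parts $b+\operatorname{Im}u$ and $-\operatorname{Im}u$. Both lie in $[0,b]$, so Lemma 3 applies with $s=1$.

Dividing (7) by $b$ and letting $b\to0$ gives $u'\in[-\beta,0]$ for real $\theta$. The entry log-odds therefore has derivative at least $1-\beta$, and the entry probability tends to $0$ and $1$ as $\theta\to-\infty$ and $\theta\to+\infty$. The same limits hold for averages, so $\mu(\mathbb R)=1$. Conversely, any $\mu$ on $\mathbb R$ is generated by firms with $\beta=0$ and $r(1,0)-r(0,0)$ distributed as $\mu$.

For outcomes, let $b<\pi/2$ and $k=\cos b$. Fix an exogenous path, and let
$$M_t=2\Pr(a_t=1\mid z_0,\dots,z_t)-1.$$
If $A$ and $B$ are the odds of entry and exit at $z_t$, then
$$M_t=\frac{(A-B)+(1-AB)M_{t-1}}{(1+A)(1+B)},\qquad M_{-1}=\pm1.$$
This recursion defines the extension to complex $\theta$.

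The arguments of $A$ and $B$ are nonnegative and sum to $b$. With $X=|A|$ and $Y=|B|$, it follows that $|1-AB|^2\le1+X^2Y^2$ and $|A-B|^2\le X^2+Y^2$. Therefore
$$\begin{aligned}(|1-AB|+k|A-B|)^2&\le(1+X^2)(1+Y^2)+2k(X+Y)(1+XY)\\&\le(1+X^2+2kX)(1+Y^2+2kY)\\&\le|1+A|^2|1+B|^2.\end{aligned}$$
By induction, $|M_t|\le1/k$ for all $t$. Writing $\omega_a=\omega(a,z_t)$, we have
$$Q_t=\tfrac12\,\mathbb E[\omega_0+\omega_1+(\omega_1-\omega_0)M_t].$$
Hence $Q_t$ is holomorphic and $|Q_t|\le\mathbb E[\max(\omega_0,\omega_1)]/k\le1/k$.

**(b)** Let $0\le\operatorname{Im}\theta<H$, and consider the iterates in A.2(a). Suppose that $\operatorname{Im}u_n\ge0$. The log-odds of $a=1$ at $y=0$ and at $y=1$ then have the same imaginary part $\gamma\in[0,\pi)$. Their real parts satisfy $x_1\ge x_0$, because the sunk cost is nonnegative. Since $\arg(1+e^{x+i\gamma})$ is nondecreasing in $x$, we obtain $\operatorname{Im}[V(1,z)-V(0,z)]\ge0$, and so $\operatorname{Im}u_{n+1}\ge0$.

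In the limit, the log-odds has imaginary part in $[0,\sigma+H]$. Lemma 3 applies with $s=\pi/H$. A curve with a smaller slope would extend to a wider strip, which Proposition 1(c) rules out for some model in the class.

**(c)** Let $\operatorname{Im}\theta=b\in[0,\pi)$, and apply value function iteration from zero. Terminal choice values have imaginary part $b$. If the current value function has imaginary part in $[0,b]$, the other choice values have imaginary parts in $[0,\beta b]$. By (5), the next value function again has imaginary part in $[0,b]$. The Vitali argument gives a holomorphic limit with the same property.

The log-odds of terminating is the surplus of the terminal alternatives minus that of the other alternatives. Its imaginary part lies in $[(1-\beta)b,b]$, so Lemma 3 applies with $s=1$. ■

### A.4 Proof of Proposition 3

**(a)** Let $q=\Lambda(\xi)$ with $\xi\sim\mu$, and let $\kappa=e^{s\theta}$. Then $\mathbb Eq=p$ and $\mathbb E[q(1-q)]=\lambda p(1-p)$. Jensen's inequality gives $\lambda\in[0,1]$. By the Cauchy–Schwarz inequality,
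$$1-P(\theta)=\mathbb E\frac{1-q}{1+(\kappa-1)q}\ge\frac{(1-p)^2}{\mathbb E[(1-q)(1+(\kappa-1)q)]}=\frac{1-p}{1+(\kappa-1)\lambda p}.$$
This rearranges to the upper bound in (2). Replacing $(q,\kappa)$ by $(1-q,1/\kappa)$ gives the lower bound.

For entry curves $\mu(\mathbb R)=1$, so $\lambda>0$. If $\lambda=1$, a single myopic type attains both bounds. Otherwise, take two myopic types whose factual entry probabilities are $q_1<1$ and
$$q_0=p-\frac{(1-\lambda)p(1-p)}{q_1-p},$$
weighted to have mean $p$. For $q_1$ near $1$, this is a valid population with the given $(p,\lambda)$. As $q_1\to1$, its support tends to $\{\lambda p,1\}$, where the Cauchy–Schwarz step is an equality. The lower bound is approached symmetrically.

**(b)** Write $P_y(z)=P(1|y,z)$, and define
$$\Delta_t=\prod_{j=1}^t[P_1(z_j)-P_0(z_j)],\qquad \Delta_0=1.$$
Nonnegative sunk costs imply $\Delta_t\ge0$. Differentiating (1) at $\theta=0$ gives $u'=\beta F[(P_1-P_0)u'-P_0]$. Iterating this equation,
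$$u'(z_0)=\mathbb E\Big[-\sum_{t=1}^T\beta^t\Delta_{t-1}P_0(z_t)+\beta^T\Delta_Tu'(z_T)\ \Big|\ z_0\Big].$$
With $v=P_0(z_0)(1-P_0(z_0))$, dominated convergence gives $P'(0)=\mathbb E[v(1+u'(z_0))]$.

Conditional on the model and the exogenous path, each firm's choices form a two-state Markov chain. For this chain,
$$\operatorname{Cov}(a_0,a_t)=v\Delta_t,\qquad \operatorname{Cov}(a_0,g_0)=v,\qquad \operatorname{Cov}(a_0,g_t)=-v\Delta_{t-1}P_0(z_t)\quad(t\ge1).$$
The two firms are conditionally i.i.d., so half the expected product of their differences equals the expected conditional covariance. Therefore
$$m=\mathbb E[v\Delta_T],\qquad P'(0)=C+\beta^T\,\mathbb E[v\Delta_Tu'(z_T)].$$
The result follows from $-\beta\le u'\le0$. ■

### A.5 Proof of Proposition 4

**(a)** By Lemma 3, the difference $G$ of the two log-odds satisfies $|\operatorname{Im}G|<\pi$ on $|\operatorname{Im}\theta|<\pi/s$. Thus $\tanh(G/4)$ maps this strip into the unit disc and vanishes at each $\theta_i$, with multiplicity. In the disc coordinate $\tanh(s\theta/4)$, the function
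$$\mathcal B(\theta)=\prod_i\tanh\big(s(\theta-\theta_i)/4\big)$$
is the Blaschke product with these zeros. Dividing by it and applying the maximum principle gives $|\tanh(G/4)|\le|\mathcal B|$, which is (3).

For equality, take $\ell_\pm=s\theta/2\pm2\operatorname{artanh}\mathcal B$. The harmonic function $\operatorname{Im}(2\operatorname{artanh}\mathcal B)$ is bounded in absolute value by $\pi/2$ and vanishes on the real line. By the maximum principle for bounded harmonic functions on a strip, its absolute value is at most $s|\operatorname{Im}\theta|/2$. Hence $\ell_+$ and $\ell_-$ satisfy Lemma 3. Their difference is $4\operatorname{artanh}\mathcal B$.

**(b)** By Proposition 1(a) and (7), $\ell$ is holomorphic in $\zeta$ on the unit disc, real for real $\zeta$, and has $|\operatorname{Im}\ell|<\pi$. For $k\ge1$ and $0<\varrho<1$,
$$|\ell_k|\varrho^k=\Big|\frac1\pi\int_0^{2\pi}\operatorname{Im}\ell\big|_{\zeta=\varrho e^{it}}\,\sin(kt)\,dt\Big|\le4.$$
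Let $\varrho\to1$. ■

### A.6 Proof of Proposition 5

The Riemann map from $D_K$ to the unit disc that fixes $0$ and has positive derivative there is odd and real on $I$. It sends $[-\delta,\delta]$ to an interval $[-\varrho,\varrho]$.

Schwarz's map from $E_R$ to the unit disc sends $[-1,1]$ to $[-\sqrt k,\sqrt k]$, where $k$ is the elliptic modulus with nome $R^{-4}$ (Nehari, 1952, Chapter VI). This modulus takes every value in $(0,1)$. Choose $R$ so that $\sqrt k=\varrho$, and compose the first map with the inverse of the second to obtain $x$. Since $x(\theta)\in E_R$, we have $\rho<R$.

**(a)** Fix $R'\in(\rho,R)$. As functions of $x$, all curves in the class are bounded on $E_{R'}$ by a common constant $B'$. Their Chebyshev coefficients therefore satisfy $|f_k|\le2B'(R')^{-k}$ (Trefethen, 2013, Theorem 8.1).

Estimator (4) uses unbiased estimates of $f_0,\dots,f_n$, each with standard deviation at most $2/\sqrt N$. Since $|T_k(x(\theta))|\le\rho^k$, its root mean squared error is at most
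$$\frac{2(n+1)\rho^n}{\sqrt N}+\frac{2B'(\rho/R')^{n+1}}{1-\rho/R'}.$$
We have $\sqrt N\le R^n\le R\sqrt N$ and $\rho=R^{1-\alpha}$. The first term is therefore $O(N^{-\alpha/2}\ln N)$. For any $\epsilon>0$, the second is $O(N^{-\alpha/2+\epsilon})$ when $R'$ is close enough to $R$.

**(b)** Here $K=\pi$. For $\vartheta\in D_\pi$, let
$$G(\vartheta)=\frac{T_n(x(\vartheta))}{2R^n},\qquad \ell_\pm(\vartheta)=\frac\vartheta2\pm G(\vartheta).$$
The function $G$ is real on $\mathbb R$ and satisfies $|G|\le1/2$. As in A.5, the maximum principle shows that $\ell_+$ and $\ell_-$ satisfy Lemma 3 with $s=1$. The curves $\Lambda(\ell_\pm)$ have limits $0$ and $1$, so both are entry curves of myopic populations.

On $[-\delta,\delta]$ we have $|\ell_+-\ell_-|\le N^{-1/2}$. The Kullback–Leibler divergence between two Bernoulli laws is at most one eighth of the squared difference of their log-odds. The divergence between the two samples is therefore at most $1/8$, for any design.

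At the target $\theta$,
$$|\ell_+(\theta)-\ell_-(\theta)|\ge\tfrac12(\rho/R)^n\ge N^{-\alpha/2}/(2R).$$
Both log-odds lie within $1/2$ of $\theta/2$, so the two probabilities differ by at least a positive constant times $N^{-\alpha/2}$. By Pinsker's inequality, the total variation distance between the samples is at most $1/4$. Under at least one of the two populations, any estimator therefore errs by at least half this difference with probability at least $3/8$. ■

## References

Aguirregabiria, V., and A. Magesan (2013): "Euler equations for the estimation of dynamic discrete choice structural models," *Advances in Econometrics*, 31, 3–44.

——— (2023): "Solving discrete choice dynamic programming models using Euler equations," working paper.

Arcidiacono, P., and R. Miller (2011): "Conditional choice probability estimation of dynamic discrete choice models with unobserved heterogeneity," *Econometrica*, 79(6), 1823–1867.

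Barvinok, A. (2016): *Combinatorics and Complexity of Partition Functions*. Springer.

Bergman, D. (1978): "The dielectric constant of a composite material: A problem in classical physics," *Physics Reports*, 43, 377–407.

Birkhoff, G. (1957): "Extensions of Jentzsch's theorem," *Transactions of the American Mathematical Society*, 85, 219–227.

Bray, R. (2022): "A comment on 'Using randomization to break the curse of dimensionality'," *Econometrica*, 90(4), 1915–1929.

Bunting, J. (2022): "Continuous permanent unobserved heterogeneity in dynamic discrete choice models," arXiv:2202.03960.

Demanet, L., and A. Townsend (2019): "Stable extrapolation of analytic functions," *Foundations of Computational Mathematics*, 19, 297–331.

Dobronyi, C., J. Gu, and K. Kim (2021): "Identification of dynamic panel logit models with fixed effects," arXiv:2104.04590.

Han, G., B. Marcus, and Y. Peres (2009): "A note on a complex Hilbert metric with application to domain of analyticity for entropy rate of hidden Markov processes," arXiv:0905.2479.

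Hansen, L., and K. Singleton (1982): "Generalized instrumental variables estimation of nonlinear rational expectations models," *Econometrica*, 50(5), 1269–1286.

Hotz, V., and R. Miller (1993): "Conditional choice probabilities and the estimation of dynamic models," *Review of Economic Studies*, 60(3), 497–529.

Hu, Y., and M. Shum (2012): "Nonparametric identification of dynamic models with unobserved state variables," *Journal of Econometrics*, 171(1), 32–44.

Ichimura, H., and C. Taber (2000): "Direct estimation of policy impacts," NBER Technical Working Paper 254.

Kalouptsidi, M., P. Scott, and E. Souza-Rodrigues (2021): "Linear IV regression estimators for structural dynamic discrete choice models," *Journal of Econometrics*, 222(1), 778–804.

Kasahara, H., and K. Shimotsu (2009): "Nonparametric identification of finite mixture models of dynamic discrete choices," *Econometrica*, 77(1), 135–175.

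Krein, M., and A. Nudelman (1977): *The Markov Moment Problem and Extremal Problems*. American Mathematical Society.

Lai, I., and S. Wager (2026): "Estimating dynamic infinitesimal policy effects under sequential unconfoundedness," arXiv:2604.05639.

Lee, T. D., and C. N. Yang (1952): "Statistical theory of equations of state and phase transitions. II. Lattice gas and Ising model," *Physical Review*, 87, 410–419.

McFadden, D., and K. Train (2000): "Mixed MNL models for discrete response," *Journal of Applied Econometrics*, 15(5), 447–470.

Milton, G. (1981): "Bounds on the complex permittivity of a two-component composite material," *Journal of Applied Physics*, 52, 5286–5293.

Nehari, Z. (1952): *Conformal Mapping*. McGraw-Hill.

Rugh, H. H. (2010): "Cones and gauges in complex spaces: Spectral gaps and complex Perron–Frobenius theory," *Annals of Mathematics*, 171, 1707–1752.

Rust, J. (1997): "Using randomization to break the curse of dimensionality," *Econometrica*, 65(3), 487–516.

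Schilling, R., R. Song, and Z. Vondraček (2012): *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter.

Trefethen, L. N. (2013): *Approximation Theory and Approximation Practice*. SIAM.

——— (2020): "Quantifying the ill-conditioning of analytic continuation," *BIT Numerical Mathematics*, 60, 901–915.
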